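# A Short Convergence Proof for Local Training ADMM

Claude

*Autonomous unpublished manuscript*

***Abstract*— Local Training ADMM (LT-ADMM) is a distributed learning algorithm in which the agents take $\tau$ gradient steps between communications. Ren, Bastianello, Johansson and Parisini showed that it converges linearly for smooth, strongly convex costs on connected regular graphs, when $\tau$ is large enough and the step-size is small enough. We give a short, self-contained proof of their theorem. It rests on the observation that $\tau$ gradient steps satisfy an inequality of the same form as one proximal step. For $L$-smooth, strongly convex costs, the proof covers every connected undirected graph, every $\tau\ge1$, and every step-size $0<\gamma\le 1/(L+\rho d)$, where $\rho$ is the penalty and $d$ is the maximum degree.**

## I. Introduction

When a network of agents trains a common model, a message can cost far more than a gradient evaluation. It is then natural to take several gradient steps per message, a practice known as *local training* [1]. LT-ADMM [2] applies this idea to the distributed ADMM of [3], replacing each local minimization with $\tau$ warm-started gradient steps.

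We first review the existing analyses. The proof in [2], which draws on [4], treats the algorithm as a perturbed linear system. It diagonalizes the disagreement dynamics, bounds the drift of the local iterates, studies the network average, and couples these estimates through a $2\times2$ matrix. The later works [5], [6] allow non-regular graphs, for variants with a frozen penalty term and a second step-size. The linear convergence proof in [6] again uses a diagonalization and a drift bound, as does the recent analysis of a different primal-dual method in [7]. In these arguments the admissible step-size shrinks as $\tau$ grows.

Direct Lyapunov arguments are available when the ADMM subproblem is solved exactly, linearized once, or regularized by a proximal term [8], [9], [10]. We borrow their plan: show that a weighted primal-dual distance decreases, and that the decrease controls the distance. Splitting methods with several local steps have been studied for server-client networks in [11], [12]. The closest work in technique is [11], which derives linear convergence from a one-step inequality along a warm-started inner loop. Its analysis requires the dual update to use the *average* of the inner iterates, and leaves the use of the *last* iterate open [11, Remark 1]. LT-ADMM uses the last iterate.

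We reach the last iterate through the monotonicity of gradient descent. This device is classical: it appears in the analysis of the proximal gradient method [13], and the resulting estimate is a discrete version of the evolution variational inequality for gradient flows [14]. Our treatment of the auxiliary update is the usual reflect-and-average computation of Douglas-Rachford splitting [15], [3]. Combining these ideas, we make the following contributions:

- We prove the main theorem of [2] from one elementary lemma and one scalar Lyapunov function. The proof needs no diagonalization of the dynamics, no drift bound, and no analysis of the network average.
- For the same class of costs, the proof removes the regularity of the graph and the lower bound on $\tau$. It also replaces the coupled step-size conditions of [2] with $\gamma\le1/(L+\rho d)$.

## II. Problem Formulation and Algorithm

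### A. Problem formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph on $N\ge2$ agents. Agent $i$ has neighbors $\mathcal N_i$, degree $d_i=|\mathcal N_i|$, and a cost $f_i:\mathbb R^n\to\mathbb R$. We write $d=\max_i d_i$. The agents seek

$$
x^*=\arg\min_{x\in\mathbb R^n}\sum_{i=1}^N f_i(x). \tag{1}
$$

Their local models are stacked as $\mathbf X=\operatorname{col}\{x_1,\dots,x_N\}$, and $\mathbf X^*=\mathbf 1_N\otimes x^*$. All norms are Euclidean.

*Assumption 1:* Every $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$. That is, for all $x,y\in\mathbb R^n$,

$$
\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|,\qquad \langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle\ge\mu\|x-y\|^2 .
$$

*Assumption 2:* $\mathcal G$ is undirected and connected.

We use two standard facts. First, if $g$ is $\ell$-smooth and $m$-strongly convex, integrating $\nabla g$ along a segment gives

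$$
\frac m2\|y-x\|^2\le g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le\frac\ell2\|y-x\|^2. \tag{2}
$$

Second, let $\mathcal L$ be the graph Laplacian, $(\mathcal L\mathbf v)_i=\sum_{j\in\mathcal N_i}(v_i-v_j)$, and let $\lambda$ be its smallest positive eigenvalue. By connectivity, $\mathcal L\mathbf v=\mathbf b$ is solvable whenever $\sum_i b_i=0$. Since $\lambda\mathcal L\preceq\mathcal L^2$, any solution satisfies

$$
\sum_i\sum_{j\in\mathcal N_i}\|v_i-v_j\|^2=2\langle\mathbf v,\mathcal L\mathbf v\rangle\le\frac2\lambda\|\mathbf b\|^2. \tag{3}
$$

### B. The algorithm

Besides $x_i$, agent $i$ stores an auxiliary variable $z_{ij}\in\mathbb R^n$ for each $j\in\mathcal N_i$. These variables are stacked in $\mathbf Z$. Given a penalty $\rho>0$, the local objective in round $k$ is

$$
g_{i,k}(x)=f_i(x)+\frac{\rho d_i}{2}\|x\|^2-\sum_{j\in\mathcal N_i}\langle z_{ij,k},x\rangle. \tag{4}
$$

Starting from arbitrary $\mathbf X_0$ and $\mathbf Z_0$, LT-ADMM [2, Algorithm 1] performs the updates

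$$
x_{i,k+1}=(\mathrm{Id}-\gamma\nabla g_{i,k})^{\tau}(x_{i,k}), \tag{5a}
$$

$$
z_{ij,k+1}=\tfrac12z_{ij,k}+\tfrac12\left(2\rho x_{j,k+1}-z_{ji,k}\right). \tag{5b}
$$

The exponent denotes composition, so (5a) consists of $\tau$ gradient steps of size $\gamma$ started at $x_{i,k}$. Update (5b) takes one message from each neighbor.

## III. Convergence Analysis

***Theorem 1:*** Let Assumptions 1 and 2 hold. Let $\rho>0$, let $\tau\ge1$ be an integer, and let

$$
0<\gamma\le\bar\gamma:=\frac1{L+\rho d}.
$$

Then, from every initial condition, the iterates $\mathbf X_k$ of LT-ADMM converge linearly to $\mathbf X^*$. More precisely, there is a constant $c$, independent of $k$, such that for all $k\ge1$

$$
\|\mathbf X_k-\mathbf X^*\|^2\le c\left(1-\frac\mu C\right)^{k-1},\qquad C=\frac2\gamma+\frac{52}{\rho\lambda\gamma^2}. \tag{6}
$$

*Remark 1:* Theorem 1 contains [2, Theorem 1], which also assumes a regular graph, $\tau>2/(N\mu)$, and a step-size small enough for [2, (16)]. Every such step-size lies below $\bar\gamma$. Indeed, in the numbering of [2], condition (16a) forces $\gamma\tau L<1/4$, while (15b), (16c) and (16d) force $72\rho^2d^2\gamma\tau^2<1$ and $\gamma<1$. The last two bounds give $\gamma\tau\rho d<1/8$, and hence $\gamma<\bar\gamma/(2\tau)$.

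The rest of this section proves Theorem 1. Throughout, we write

$$
e_{i,k}=x_{i,k}-x^*,\qquad E_k=\|\mathbf X_k-\mathbf X^*\|^2+\|\mathbf X_{k+1}-\mathbf X^*\|^2 .
$$

We will find a Lyapunov function that is at most $CE_k$ and drops by at least $\mu E_k$ in each round $k\ge1$.

### A. Local training as a proximal step

***Lemma 1:*** Let $g$ be $(1/\gamma)$-smooth and $m$-strongly convex, with $m>0$, and let $x^+=(\mathrm{Id}-\gamma\nabla g)^\tau(x)$. Set $q=(1-\gamma m)^\tau$ and $s=mq/(1-q)$. Then $0\le s\le1/\gamma-m$, and for every $u\in\mathbb R^n$

$$
2\langle\nabla g(u),x^+-u\rangle+(2m+s)\|x^+-u\|^2\le s\|x-u\|^2. \tag{7}
$$

Moreover,

$$
\gamma\|\nabla g(x)\|\le2\|x-x^+\|. \tag{8}
$$

Inequality (7) is also satisfied by the proximal point, that is, the minimizer of $g+\frac s2\|\cdot-x\|^2$. This is why the inner iterates will not appear after the proof of the lemma.

*Proof:* Since $0<\gamma m\le1$, we have $0\le q\le1-\gamma m$. Thus $s\ge0$ and $m+s=m/(1-q)\le1/\gamma$.

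Let $x=\phi^0,\dots,\phi^\tau=x^+$ be the gradient iterates. The upper bound in (2) gives $g(\phi^{t+1})\le g(\phi^t)-\frac\gamma2\|\nabla g(\phi^t)\|^2$. In particular the values of $g$ do not increase, so

$$
\gamma\|\nabla g(\phi^t)\|^2\le2\big(g(\phi^t)-g(x^+)\big),\qquad 0\le t<\tau. \tag{9}
$$

For $t=0$, convexity bounds the right-hand side by $2\|\nabla g(x)\|\,\|x-x^+\|$, which proves (8).

Next we expand a square, applying the lower bound in (2) to the cross term and (9) to the last term. The value $g(\phi^t)$ cancels:

$$
\begin{aligned}
\|\phi^{t+1}-u\|^2&=\|\phi^t-u\|^2+2\gamma\langle\nabla g(\phi^t),u-\phi^t\rangle+\gamma^2\|\nabla g(\phi^t)\|^2\\
&\le(1-\gamma m)\|\phi^t-u\|^2-2\gamma\big(g(x^+)-g(u)\big).
\end{aligned}
$$

The final term does not depend on $t$. Unrolling this recursion with $\sum_{t=0}^{\tau-1}(1-\gamma m)^t=(1-q)/(\gamma m)$, and multiplying by $m/(1-q)=m+s$, we get

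$$
2\big(g(x^+)-g(u)\big)+(m+s)\|x^+-u\|^2\le s\|x-u\|^2 .
$$

By (2), the first term is at least $2\langle\nabla g(u),x^+-u\rangle+m\|x^+-u\|^2$. This proves (7). □

Because $\gamma\le\bar\gamma$, the lemma applies to $g_{i,k}$ with $m_i=\mu+\rho d_i$. We denote the corresponding constant by $s_i$. It does not depend on $k$.

### B. Distance of the auxiliary variables from equilibrium

Let $\mathcal Z^*$ be the affine set of vectors $\mathbf Z^*$ such that, for all $i$ and $j\in\mathcal N_i$,

$$
z^*_{ij}+z^*_{ji}=2\rho x^*,\qquad \sum_{j\in\mathcal N_i}z^*_{ij}=\nabla f_i(x^*)+\rho d_ix^*, \tag{10}
$$

and let $D_k=\operatorname{dist}(\mathbf Z_k,\mathcal Z^*)^2/\rho$. We construct a point of $\mathcal Z^*$ near $\mathbf Z_k$, which also shows that $\mathcal Z^*$ is nonempty.

Fix $k\ge1$. By (5b), $z_{ij,k}+z_{ji,k}=\rho(x_{i,k}+x_{j,k})$, so the vectors $w_{ij}=z_{ij,k}-\rho x_{i,k}$ satisfy $w_{ij}=-w_{ji}$. Since also $\sum_i\nabla f_i(x^*)=0$, the vectors

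$$
b_i=\sum_{j\in\mathcal N_i}w_{ij}-\nabla f_i(x^*)
$$

sum to zero. Choose $\mathbf v$ with $\mathcal L\mathbf v=\mathbf b$. Then $z^*_{ij}=\rho x^*+w_{ij}-(v_i-v_j)$ satisfies both equations in (10), and

$$
z_{ij,k}-z^*_{ij}=\rho e_{i,k}+(v_i-v_j). \tag{11}
$$

To bound $\mathbf b$, note from (4) that $b_i=\nabla f_i(x_{i,k})-\nabla f_i(x^*)-\nabla g_{i,k}(x_{i,k})$. Using $\gamma L\le1$ and (8),

$$
\gamma\|b_i\|\le\|e_{i,k}\|+2\|x_{i,k}-x_{i,k+1}\|\le3\|e_{i,k}\|+2\|e_{i,k+1}\|.
$$

Hence $\gamma^2\|\mathbf b\|^2\le13E_k$ by the Cauchy-Schwarz inequality. Summing the squared norms in (11), and using $\|a+a'\|^2\le2\|a\|^2+2\|a'\|^2$ and (3), we obtain

$$
D_k\le\sum_i2\rho d_i\|e_{i,k}\|^2+\frac{52}{\rho\lambda\gamma^2}E_k,\qquad k\ge1. \tag{12}
$$

### C. Progress in one round

Fix $k\ge0$. Now let $\mathbf Z^*$ be the point of $\mathcal Z^*$ closest to $\mathbf Z_k$, and set $\tilde z_{ij}=z_{ij,k}-z^*_{ij}$. Combining (10) with (5b) and with (4) gives

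$$
z_{ij,k+1}-z^*_{ij}=\tfrac12\tilde z_{ij}+\tfrac12\left(2\rho e_{j,k+1}-\tilde z_{ji}\right),\qquad \nabla g_{i,k}(x^*)=-\sum_{j\in\mathcal N_i}\tilde z_{ij}.
$$

By convexity of $\|\cdot\|^2$, and after exchanging the names $i$ and $j$ in the second term,

$$
\begin{aligned}
D_{k+1}&\le\frac1{2\rho}\sum_i\sum_{j\in\mathcal N_i}\Big(\|\tilde z_{ij}\|^2+\|2\rho e_{i,k+1}-\tilde z_{ij}\|^2\Big)\\
&=D_k+\sum_i\Big(2\rho d_i\|e_{i,k+1}\|^2+2\langle\nabla g_{i,k}(x^*),e_{i,k+1}\rangle\Big).
\end{aligned}
$$

Applying (7) to each $g_{i,k}$, with $u=x^*$ and $m_i=\mu+\rho d_i$, yields

$$
D_{k+1}\le D_k+\sum_i\Big(s_i\|e_{i,k}\|^2-(s_i+2\mu)\|e_{i,k+1}\|^2\Big). \tag{13}
$$

### D. Main convergence result

Define

$$
V_k=D_k+\sum_i(s_i+\mu)\|e_{i,k}\|^2 .
$$

Inequality (13) says exactly that

$$
V_{k+1}\le V_k-\mu E_k,\qquad k\ge0.
$$

Since $2\rho d_i+s_i+\mu\le2(m_i+s_i)\le2/\gamma$, inequality (12) gives

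$$
V_k\le CE_k,\qquad k\ge1.
$$

Therefore $V_1\le V_0$, and $V_{k+1}\le(1-\mu/C)V_k$ for $k\ge1$, where $0<\mu/C\le\gamma\mu/2<1$. As $\mu\|\mathbf X_k-\mathbf X^*\|^2\le V_k$, the bound (6) holds with $c=V_0/\mu$. □

## IV. Conclusions

We have given an elementary proof that LT-ADMM converges linearly for smooth, strongly convex costs. It holds on every connected undirected graph, for every number of local steps, whenever $0<\gamma\le1/(L+\rho d)$. Local training enters the argument only through inequalities (7) and (8).

The rate in (6) has not been optimized. It is the same for all $\tau$, so it does not quantify any gain from additional local steps. The theorem also does not cover step-sizes above $\bar\gamma$, such as the choice $2/(\mu+L+2\rho d)$ with $\mu<L$, for which one divergent run is reported in [2, Table II].
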